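# The Sample Complexity of Risk-Penalized Partial Label Learning with Augmented Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Partial Label Learning with Augmented Classes (PLLAC), training instances carry candidate label sets, and classes absent from training appear at test time. Hu et al. proposed an unbiased risk estimator for this task, with a risk penalty against overfitting. We determine how much data the penalized estimator needs for well-specified linear models on Gaussian data. The answer is governed by the probability that a candidate set is a singleton. With $k$ classes in dimension $d$, uniformly generated candidate sets and no norm constraint, both the labeled and the unlabeled sample need size $d\,2^{k+\Theta(\sqrt k)}$. Over an exponentially wide range below this size, every near-minimizer misses almost all augmented instances. If singletons never occur, no sample size is enough. In contrast, $d\,k^{O(1)}$ samples suffice if either the label ambiguity or the augmented class is removed. Our bounds also cover norm constraints, and for orthogonal class means they match up to polynomial factors. Finally, we prove that slight label smoothing restores polynomial sample complexity.

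## 1 INTRODUCTION

Exact labels are expensive, so many classifiers are trained from weaker annotation. In Partial Label Learning (PLL), the annotator supplies a set of candidates, one of which is correct. In Learning with Augmented Classes (LAC), the annotation is exact but covers only some of the test classes, and unlabeled test data supply the missing information.

Hu et al. [1] combined the two tasks into PLLAC and derived an unbiased risk estimator. They observed that its value can keep falling below zero while accuracy deteriorates, even for linear models. They therefore added a penalty on the negative part of the risk. Their error bound concerns the unpenalized estimator with a bounded loss, so it does not describe this final method.

This leaves a natural question. *Does the penalty remove the overfitting, and how does label ambiguity affect the amount of data the method needs?*

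We find an interaction that neither task has alone. With ambiguous labels, a model can abandon one known class at little cost, because other candidates cover for it. The freed score can then be used to drive the empirical risk of the augmented class to whatever value the penalty prefers. The remaining scores no longer have a reason to recognize that class. We make three contributions.

- (**Upper bound**) Let $\Lambda$ bound the parameter norm, and let $s$ be the probability of the rarest singleton candidate set. Up to polynomial factors, $d\min\{\Lambda,1/s\}^{1+o(1)}$ samples suffice. Earlier bounds require a sample size quadratic in $\Lambda$.
- (**Lower bound**) This rate is necessary for every fixed choice of penalty that keeps the objective bounded below. For orthogonal means, the subpolynomial factor matches as well.
- (**Method**) Label smoothing gives polynomial sample complexity with no norm constraint and no singletons.

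Section 2 reviews earlier work, Section 3 states the results, and Section 4 compares annotation processes. The proofs are in the appendices.

## 2 RELATED WORK

### 2.1 Partial Label Learning

Identification-based methods treat the true label as latent. They include the EM method of Jin and Ghahramani [2], PRODEN [3], and RC and CC [4]. Liu and Dietterich [5] proved learnability under a bound on the ambiguity degree, which does not require singletons. Label smoothing [6] was studied for PLL by Gong et al. [7]. The technique is not ours; what is new here is its exponential benefit in PLLAC.

### 2.2 Learning with Augmented Classes

Zhang et al. [8] derived an unbiased estimator under the class shift condition. Shu et al. [9] extended it to general losses and introduced the risk penalty, which generalizes the non-negative correction of Kiryo et al. [10].

The closest guarantees are the Rademacher bounds of [1, 9]. For linear scores of norm $\Lambda$ and $N$ samples, they scale as $\Lambda/\sqrt N$, and they give nothing when $\Lambda=\infty$. We know of no earlier lower bound for the penalized PLLAC estimator.

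### 2.3 Degeneracy of Empirical Risk Minimization

Candès and Sur [11] and Chardon et al. [12] determined when unconstrained logistic regression is well behaved. Our failure resembles the unbounded mixture likelihood of Kiefer and Wolfowitz [13], where one component is spent on a single observation. Here the failure persists after the objective has been bounded below.

Our construction uses halfspaces far in the Gaussian tail. These also govern the negative perceptron, where Montanari et al. [14] found a signal-dependent factor similar to ours.

## 3 THE PROPOSED ANALYSIS AND METHOD

We first fix the model and the estimator. We then give the upper bound, the lower bound, and the remedy.

### 3.1 Problem Formulation

Let $\mathcal Y=\{1,\dots,k\}$ and $\mathcal Y'=\mathcal Y\cup\{\mathrm{ac}\}$. The test distribution is $P_{\rm te}=\theta P_{\rm kc}+(1-\theta)P_{\rm ac}$, where $\theta\in(0,1)$ is known. We observe $n$ partially labeled instances $(x,S)$ from $P_{\rm kc}$ and $m$ unlabeled instances from $P_{\rm te}$, all independent. Their empirical means are $\widehat{\mathbb E}_L$ and $\widehat{\mathbb E}_U$.

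**Features.** Class $y\in\mathcal Y'$ has law $\mathcal N(\mu_y,I_d)$, with $\mu_{\rm ac}=0$, $\|\mu_y\|\le B$ and $d\ge2k$. The class priors within $P_{\rm kc}$ satisfy $k^{-2}\le\pi_1=\min_y\pi_y$.

**Candidate sets.** We assume $p(S\mid x,y)=\nu(S)\mathbf 1\{y\in S\}$ for $S\subseteq\mathcal Y$, where $\nu(S)$ depends only on $|S|$. Define
$$s=\pi_1\nu(\{1\}),\qquad \omega=\sum_{S\ni1,\ |S|\ge2}\frac{\nu(S)}{|S|-1}\le1 .$$
The uniform process of [1, 4] has $\nu(S)=1/(2^{k-1}-1)$ for $S\ne\mathcal Y$. For it, $\omega\le 8/k$.

**Model.** The scores are $g_y(x)=w_y^\top x+b_y$ for $y\in\mathcal Y$, and $g_{\rm ac}=0$. Let $f$ be their softmax, and write $f_S=\sum_{y\in S}f_y$. Put
$$\|g\|=\max_y(\|w_y\|+|b_y|),\qquad \mathcal G_\Lambda=\{g:\|g\|\le\Lambda\},\qquad k\le\Lambda\le\infty .$$

Throughout, $c$ and $C$ denote positive constants depending only on $\theta$, $B$, and the parameters $\lambda,t,\Delta$ introduced below. We assume that $k$ exceeds such a constant. Logarithms are natural, $a_\pm=\max\{\pm a,0\}$, and $\bar\Phi$ is the standard normal tail.

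### 3.2 Unbiased Risk Estimator

The estimator of [1] is $\widehat R_{\rm un}=\theta\widehat R_{\rm PLL}+\widehat R_{\rm PAC}$, where
$$\widehat R_{\rm PLL}=\widehat{\mathbb E}_L[-\log f_S],\qquad \widehat R_{\rm PAC}=(\widehat{\mathbb E}_U-\theta\widehat{\mathbb E}_L)[-\log f_{\rm ac}].$$
With penalty parameters $\lambda\ge0$ and $t\ge1$, the training objective is
$$\widehat R_{\rm reg}=\theta\widehat R_{\rm PLL}+\psi(\widehat R_{\rm PAC}),\qquad \psi(\rho)=\rho+\lambda(\rho_-)^t. \tag{1}$$

We have written the CC loss, but this also covers the RC confidence updates used in [1]. Indeed,
$$-\log f_S=\min_p\sum_{y\in S}p_y\log(p_y/f_y),$$
where $p$ ranges over distributions on $S$, and the minimum is attained at the RC confidences $p_y=f_y/f_S$. Training with RC is thus alternating descent for (1).

The risk is $R(g)=\mathbb E\widehat R_{\rm un}(g)$. The true posterior has scores
$$g_y^*(x)=\mu_y^\top x-\tfrac12\|\mu_y\|^2+\log\frac{\theta\pi_y}{1-\theta},$$
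and $\|g^*\|\le2\log k+C\le\Lambda$.

A predictor assigns probability $\nu(S)f_S$ to the annotation $S$ and probability $f_{\rm ac}$ to $\mathrm{ac}$. The excess risk $R(g)-R(g^*)$ is the expected KL divergence between the true and predicted annotation laws. Hence $g^*$ minimizes $R$ among all measurable predictors.

The excess risk also controls accuracy. Suppose a given false label is a candidate with probability $q<1$. Then $(1-q)f_y+q$ is the predicted mean of $\mathbf 1\{y\in S\}+q\mathbf 1\{\mathrm{ac}\}$. By Pinsker's inequality, the excess classification error is at most $\sqrt{2(R(g)-R(g^*))}/(1-q)$.

### 3.3 Theoretical Analysis

**Definition 1.** *An $\varepsilon$-minimizer of an objective is a $\widehat g\in\mathcal G_\Lambda$ whose value is within $\varepsilon$ of the infimum over $\mathcal G_\Lambda$. The effective radius is*
$$\Xi=\min\{\Lambda,1/s\}.$$

**Theorem 1.** *Let $\Xi<\infty$ and $\varepsilon\in(0,1)$. Suppose*
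$$\min\{n,m\}\ \ge\ \Big(\frac{k\log\Xi}{\varepsilon}\Big)^{C}\,d\;\Xi\,e^{B\sqrt{2\log\Xi}}. \tag{2}$$
*Then, with probability at least $1-e^{-d/2}$, every $\varepsilon$-minimizer of $\widehat R_{\rm reg}$ satisfies $R(\widehat g)-R(g^*)\le2\varepsilon$.*

The proof is in Appendix A. Singletons act like a norm bound of $1/s$. The theorem allows $\lambda=0$, so the penalty plays no part in it.

### 3.4 Overfitting of the Penalized Estimator

Call the penalty *effective* if $\psi$ is bounded below. This means that either $t>1$ and $\lambda>0$, or $t=1$ and $\lambda\ge1$. The ReLU and absolute-value corrections are both effective.

**Theorem 2.** *Suppose $\mu_1$ has distance at least $\Delta>0$ from the convex hull of $\{\mu_y:y\in\mathcal Y',\,y\neq1\}$. Suppose also that*
$$d\,k^{C\log k}\ \le\ \min\{n,m\}\ \le\ (2k^2\log\Xi)^{-5}\,d\;\Xi\,e^{\Delta\sqrt{2\log\Xi}}, \tag{3}$$
*with no upper restriction if $\Xi=\infty$. With probability at least $1-C/k$, the following hold.*

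*(a) If the penalty is effective, every $k^{-2}$-minimizer of $\widehat R_{\rm reg}$ satisfies*
$$R(\widehat g)-R(g^*)\ge\frac{1-\theta}2\log k-C,\qquad P_{\rm ac}(\widehat g\text{ predicts ac})\le C\sqrt{k\pi_1\omega+1/k}.$$

*(b) If the penalty is not effective and $\Lambda=\infty$, then $\inf\widehat R_{\rm reg}=-\infty$.*

The proof is in Appendix B. Under the uniform process, the recall of the augmented class is at most $C/\sqrt k$. Since (3) involves only the smaller sample, neither kind of data can make up for a shortage of the other.

The proof finds an affine function $h$ that is positive only on a remote halfspace. That halfspace contains almost only class 1, and sampling noise gives the labeled data too much weight in it. Setting $g_1=\sigma h$ and increasing $\sigma$ lowers $\widehat R_{\rm PAC}$ linearly. It also erases class 1 elsewhere, but singletons are too rare to resist this. The penalty merely selects the $\sigma$ at which to stop. The other scores can then minimize $\widehat R_{\rm PLL}$ alone, which pushes $f_{\rm ac}$ toward zero.

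### 3.5 A Smoothed Estimator

The remedy is to charge the model for erasing a class. For $\gamma\in[0,1]$, define
$$\widehat R^\gamma_{\rm reg}=\widehat R_{\rm reg}+\frac{\theta\gamma}k\sum_{y=1}^k\widehat{\mathbb E}_L[-\log f_y]. \tag{4}$$
In RC training, this amounts to adding $\gamma/k$ to the confidence of every known class.

**Theorem 3.** *Let $\varepsilon\in(0,1)$, $\gamma=\varepsilon/k$ and $\min\{n,m\}\ge d(k/\varepsilon)^C$. With probability at least $1-e^{-d/2}$, every $\varepsilon$-minimizer of (4) satisfies $R(\widehat g)-R(g^*)\le3\varepsilon$. This includes the case $s=0$, $\Lambda=\infty$.*

The proof is in Appendix A. It shows that the exponential cost belongs to the estimator and not to the task.

## 4 COMPARISONS

### 4.1 Impact of the Annotation Process

Take $\mu_1,\dots,\mu_k$ orthogonal and of length $B$, so that $\Delta=B$. Let $N^*$ be the least integer with the following property: for all $n,m\ge N^*$, with probability at least $2/3$, every $k^{-2}$-minimizer has excess risk at most $1/k$.

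For an effective penalty and $\Xi\ge k^{C\log k}$, Theorems 1 and 2 give
$$N^*=d\;\Xi\,e^{B\sqrt{2\log\Xi}}\,(k\log\Xi)^{\pm O(1)}.$$
The table lists the consequences of the three theorems, omitting polynomial factors in $k$ and, for finite $\Lambda$, in $\log\Lambda$.

| Annotation | Norm bound | $N^*$ |
|---|---|---|
| Exact labels | none | at most $d$ |
| Uniform candidate sets | none | $d\,2^k e^{B\sqrt{2k\log2}}$ |
| Exactly one false candidate | none | $\infty$ |
| Exactly one false candidate | $\Lambda\ge k^{C\log k}$ | $d\,\Lambda\, e^{B\sqrt{2\log\Lambda}}$ |
| Any process of Section 3.1, with smoothing | none | at most $d$ |

Under the uniform process, better separated classes require *more* data.

The failure also occurs on easy problems. Let $B=6$, let $k-2$ classes have prior $k^{-2}$, and let two classes share the rest. Choosing the nearest of the two frequent means and $\mu_{\rm ac}$ has error at most $2\bar\Phi(3)+1/k<0.003+1/k$. In the range (3), the penalized estimator has error at least $1-\theta-C/\sqrt k$ with high probability.

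### 4.2 Impact of the Augmented Class

Without an augmented class, the same loss needs no singletons. Write $\bar f_y=f_y/f_{\mathcal Y}$ for $y\in\mathcal Y$. Let $L(\bar f)=\mathbb E_{\rm kc}[-\log\bar f_S]$, and let $L^*$ be its minimum over measurable predictors.

**Proposition 1.** *Let $\varepsilon\in(0,1)$ and $n\ge d(k/\varepsilon)^C$. With probability at least $1-3e^{-d}$, every $\varepsilon$-minimizer of $\widehat{\mathbb E}_L[-\log\bar f_S]$ satisfies $L(\tilde f)\le L^*+3\varepsilon$, where $\tilde f=(\bar f+\varepsilon/k)/(1+\varepsilon)$.*

The predictors $\tilde f$ and $\bar f$ make the same decisions, and training here uses no smoothing. The proof is in Appendix C.

## 5 CONCLUSION

The risk penalty bounds the PLLAC objective below, but it does not prevent overfitting. The required sample size is nearly linear in the smaller of the norm bound and the inverse singleton probability. Label smoothing removes this dependence.

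The results concern global near-minimizers, Gaussian classes and large $k$. They do not say whether a particular gradient method reaches the bad solutions. The lower bound does not cover samples smaller than $d\,k^{C\log k}$, and for general means a subpolynomial gap remains between the two bounds.

## A PROOF FOR THEOREMS 1 AND 3

We use the Vapnik–Chervonenkis relative deviation inequalities [15, Theorem 5.1]. For a class of events with growth function $\Pi$ and $N$ i.i.d. observations, put $\chi=4(\log\Pi(2N)+\log(4/\delta))/N$. With probability at least $1-2\delta$, all events satisfy $P-\widehat P\le\sqrt{\chi P}$ and $\widehat P-P\le(\chi\widehat P)^{1/2}$. Consequently,
$$|\widehat P-P|\le\sqrt{\chi P}+\chi\le\alpha P+2\chi/\alpha\qquad(0<\alpha\le1). \tag{5}$$

Throughout the appendices, $r_y(x)=\exp(\mu_y^\top x-\|\mu_y\|^2/2)$ is the density of class $y$ with respect to $P_{\rm ac}$.

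**Lemma 1.** *Consider either sample, and suppose its size is $N\ge3d$. Let $\ell_g=\log(f_U/f_T)$, where $U\subseteq\mathcal Y'$ is fixed, and the nonempty set $T\subseteq U$ is either fixed or equal to $S$. For $\eta\in(0,1]$, put*
$$\zeta=(k/\eta)^C(d/N)\log^2(N/d).$$
*With probability at least $1-3e^{-d}$, for all $g$, all $Q\ge0$ and all $\alpha\in(0,1]$,*
$$|(\widehat{\mathbb E}-\mathbb E)(\ell_g\wedge Q)|\le\alpha\mathbb E(\ell_g\wedge Q)+3\eta+\zeta Q/\alpha, \tag{6}$$
$$|(\widehat{\mathbb E}-\mathbb E)\ell_g|\le\alpha\mathbb E\ell_g+3\eta+\zeta(1+\|g\|)/\alpha. \tag{7}$$

*Proof.* Put $M_T=\max_{y\in T}g_y$ and $\Sigma_T=\sum_{y\in T}e^{g_y-M_T}$. Then
$$\ell_g=M_U-M_T+\log\Sigma_U-\log\Sigma_T .$$
Round each summand of $\Sigma_U$ and $\Sigma_T$ down to a multiple of $1/J$, where $J=\lceil(k+1)/\eta\rceil$. Both sums stay at least 1 and decrease by at most $\eta$. The resulting function $\tilde\ell_g$ is therefore within $\eta$ of $\ell_g$.

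Given $S$, the rounded sums are determined by the halfspaces $\{g_y-g_{y'}\ge\log(j/J)\}$ for $1\le j\le J$. If the sums equal $i/J$ and $j/J$, the event $\{\tilde\ell_g>v\}$ is determined by the halfspaces $\{g_y-g_{y'}>v-\log(i/j)\}$. So this event is a fixed Boolean function of $S$ and of at most $(k/\eta)^C$ halfspaces.

By Sauer's lemma, halfspaces produce at most $(2eN/(d+1))^{d+1}$ patterns on $2N$ points. Thus (5) holds for all $g$ and $v$, with $\delta=e^{-d}$ and $\chi\le(k/\eta)^C(d/N)\log(N/d)$. Integrating over $v\in[0,Q]$ and undoing the rounding gives (6), with $2\chi$ in place of $\zeta$.

To remove the truncation, write each instance as its class mean plus a standard Gaussian $z_i$, and set $\tau=2+\log(N/d)$. We claim that, with probability at least $1-e^{-d}$,
$$\sup_{\|w\|\le1}\sum_i(w^\top z_i-\tau)_+\le4d. \tag{8}$$
Take a $1/2$-net of the unit sphere with at most $5^d$ points. Given $w$, let $I=\{i:w^\top z_i>\tau\}$. Some net point $w'$ satisfies $2w'^\top\sum_Iz_i\ge\|\sum_Iz_i\|$. Hence the sum in (8) is at most $\sum_i(2w'^\top z_i-\tau)_+$. For fixed $w'$, the exponential of this last sum has mean at most $(1+e^{2-\tau})^N\le e^d$. So (8) fails with probability at most $5^de^{-3d}\le e^{-d}$.

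We also have $\mathbb E(w^\top z-\tau)_+\le e^{1/2-\tau}\le d/N$ for $\|w\|\le1$.

Finally, $\ell_g\le\log(k+1)+\max_{y,y'}(g_y-g_{y'})$. Each difference is at most $2\|g\|(1+B+w^\top z)$ for some $w$ in the unit ball, depending only on $g,y,y'$. Choose
$$Q=\log(k+1)+2\|g\|(1+B+\tau).$$
Both the empirical and the true mean of $(\ell_g-Q)_+$ are then at most $8(k+1)^2\|g\|d/N$. Adding this to (6), in its form with $2\chi$, proves (7). ∎

Let $\widehat R^\gamma_{\rm un}$ be $\widehat R_{\rm un}$ plus the smoothing term of (4), and let $R^\gamma\ge R$ be its expectation. Put
$$\Xi_\gamma=\min\{\Lambda,1/s,k/\gamma\}\ge k,\qquad K=e^{B\sqrt{2\log\Xi_\gamma}}.$$

**Lemma 2.** *If $\Xi_\gamma<\infty$, every $g\in\mathcal G_\Lambda$ satisfies*
$$1+\|g\|\le C\,\Xi_\gamma(1+R^\gamma(g)),\qquad \mathbb E_{\rm kc}[-\log f_{\rm ac}]\le C(K+k)(1+R^\gamma(g)).$$

*Proof.* Choose $y$ attaining $\|g\|$. If $b_y\ge0$, then $g_y\ge\|g\|$ with $P_{\rm ac}$-probability at least $\bar\Phi(1)$. Since $-\log f_{\rm ac}\ge(g_y)_+$, this gives $R(g)\ge c\|g\|$.

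If $b_y<0$, then under each known class $g_y\le-\|g\|$ with probability at least $\bar\Phi(B+1)$. The loss $-\log f_y\ge(g_y)_-$ is charged when $S=\{y\}$, an event of probability at least $s$. It is also charged by the smoothing term.

In both cases $R^\gamma(g)\ge c\max\{s,\gamma/k\}\|g\|$. Together with $\|g\|\le\Lambda$, this proves the first inequality.

For the second, put $A=-\log f_{\rm ac}$ and $\tau=\sqrt{2\log\Xi_\gamma}$. Under any known class $y$, we have $\log r_y=\|\mu_y\|Z+\|\mu_y\|^2/2$, where $Z$ is a standard normal coordinate of $x-\mu_y$. On $\{Z\le\tau\}$ we have $r_y\le CK$. Therefore
$$\mathbb E_y[A;Z\le\tau]\le CK\,\mathbb E_{\rm ac}A\le CKR(g).$$
On the complement, use $A\le\log(k+1)+\sum_j|g_j|$. Split each $g_j$ into a constant, a multiple of $Z$, and an independent Gaussian. This gives
$$\mathbb E_y[A;Z>\tau]\le Ck(1+\|g\|)e^{-\tau^2/2}\le Ck(1+R^\gamma(g)).$$
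Averaging over $y$ finishes the proof. ∎

**Completion of the proofs.** Assume (2) with $\Xi_\gamma$ in place of $\Xi$. Take $\eta=\varepsilon/k$ and $\alpha=\eta/(K+k)$. If the exponent in (2) is large enough, then $\zeta\le\eta\alpha/\Xi_\gamma$ for both samples.

The quantity $\widehat R^\gamma_{\rm un}$ is a linear combination of $k+3$ empirical means covered by Lemma 1. Its coefficients have absolute sum at most 4. The corresponding expectations, weighted by these absolute values, sum to $R^\gamma+2\theta\mathbb E_{\rm kc}A$.

By (7) and Lemma 2, with probability at least $1-3(k+3)e^{-d}\ge1-e^{-d/2}$,
$$|\widehat R^\gamma_{\rm un}(g)-R^\gamma(g)|\le C\eta(1+R^\gamma(g))\qquad\text{for all }g\in\mathcal G_\Lambda. \tag{9}$$
The same bound holds for the deviation of $\widehat R_{\rm PAC}$.

At $g^*$, every loss is at most $C\log k+2\max_y|\mu_y^\top x|$. Hence $R^\gamma(g^*)\le R(g^*)+C\gamma\log k\le C\log k$. By Jensen's inequality,
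$$\mathbb E\widehat R_{\rm PAC}(g^*)\ge(1-\theta)\log\Big(1+\frac{\theta}{1-\theta}e^{-B^2/2}\Big)\ge c .$$
So $\widehat R_{\rm PAC}(g^*)>0$, and the penalty vanishes at $g^*$.

Since the penalty is nonnegative, every $\varepsilon$-minimizer satisfies $\widehat R^\gamma_{\rm un}(\widehat g)\le\widehat R^\gamma_{\rm un}(g^*)+\varepsilon$. By (9),
$$R(\widehat g)\le R^\gamma(\widehat g)\le R(g^*)+\varepsilon+C(\eta+\gamma)\log k .$$
Taking $\gamma=0$ proves Theorem 1. For $\gamma=\varepsilon/k$, we have $\Xi_\gamma\le k^2/\varepsilon$ and $K\le e^{B^2/2}\Xi_\gamma$, which proves Theorem 3. ∎

## B PROOF FOR THEOREM 2

Let $N=\min\{n,m\}$. The function $\tau\mapsto(k\tau)^{-10}e^{\tau^2/2+\Delta\tau}$ is increasing for $\tau\ge4$. So (3) provides a $\tau$ with
$$N=d(k\tau)^{-10}e^{\tau^2/2+\Delta\tau},\qquad \frac8\Delta\log k\le\tau\le\sqrt{2\log\Xi}. \tag{10}$$
In particular, $s\le e^{-\tau^2/2}\le k^{-3}$ and $\Lambda\ge e^{\tau^2/2}$.

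For an affine function $h$, define its gain and its cost by
$$D(h)=(\theta\widehat{\mathbb E}_L-\widehat{\mathbb E}_U)h_+,\qquad M(h)=\theta\widehat{\mathbb E}_L\big[\mathbf 1\{1\notin S\}h_++\mathbf 1\{S=\{1\}\}h_-\big].$$

**Lemma 3.** *With probability at least $1-C/k$, there is an affine $h$ such that*
$$\|h\|\le C\tau,\qquad D(h)\ge ck^4\tau^3e^{-\tau^2/2},\qquad M(h)\le Ck\tau e^{-\tau^2/2}.$$

*Proof.* **Construction.** Let $u$ be the unit vector pointing to $\mu_1$ from the nearest point of the convex hull of the other means. It lies in the span of the means. Put $X(x)=u^\top(x-\mu_1)+\Delta$. Under each class, $X$ is Gaussian with variance 1. Its mean is $\Delta$ for class 1 and at most 0 for every other class.

Set $p=\pi_1\bar\Phi(\tau-\Delta)$ and $\Gamma=\tau^{-1}\sqrt{dp/N}$. Since $p\asymp\pi_1\tau^{-1}e^{-\tau^2/2+\Delta\tau}$, relation (10) gives
$$p\ge\bar\Phi(\tau),\qquad \frac{Np}d\ge ck^{-12}\tau^{-11}e^{2\Delta\tau}\ge k,\qquad \Gamma\ge ck^4\tau^3e^{-\tau^2/2}. \tag{11}$$

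Choose a sample of size $N$, and let $I$ index its points with $X>\tau$. Each of its points belongs to $I$ with probability between $\theta p$ and $2p$. Define the unit vector $a=\pm\mathbf 1_I/\sqrt{|I|}\in\mathbb R^{n+m}$. The sign is $+$ if the chosen sample is the labeled one, and $-$ otherwise. If $I$ is empty, use a fixed unit vector.

Let the rows of the matrix $Z$ be the coordinates of all $n+m$ instances orthogonal to the span of the means. This is a standard Gaussian matrix with $d'\ge d/2$ columns. It is independent of the labels, the candidate sets and the values $X_i=X(x_i)$. Put $v=Z^\top a/\|Z^\top a\|$, regarded as a vector in $\mathbb R^d$, and define
$$h(x)=X(x)-\tau+v^\top x/\tau .$$
Clearly $\|h\|\le C\tau$.

**Law of the scores.** We use Gaussian conditioning, as in [16]. Condition on the labels, the candidate sets and the $X_i$. Then $Z^\top a$ and $(\mathrm{Id}-aa^\top)Z$ are independent. Hence $(\mathrm{Id}-aa^\top)Zv$ has law $\mathcal N(0,\mathrm{Id}-aa^\top)$.

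Take an auxiliary standard normal $\xi_0$, and set $\xi=(\mathrm{Id}-aa^\top)Zv+\xi_0a$. This vector is standard Gaussian and independent of the conditioning variables. Moreover $Zv=\xi+\kappa a$, where $\kappa=\|Z^\top a\|-\xi_0$. Thus
$$h(x_i)=H_i+\kappa a_i/\tau,\qquad H_i=X_i-\tau+\xi_i/\tau,$$
and the $H_i$ are independent.

Let $I'=\{i\in I:\xi_i>1\}$. By Chebyshev's inequality and (11), with probability at least $1-C/d$,
$$\sqrt d/2\le\kappa\le2\sqrt d,\qquad cNp\le|I'|\le|I|\le3Np .$$
On this event, the scores in $I$ are shifted by $\delta=\kappa/(\tau\sqrt{|I|})$, and $0<\delta\le C/(\tau\sqrt k)\le1/\tau$.

**Gain.** Let $D_0$ be $D(h)$ with $H_i$ in place of $h(x_i)$. By the choice of sign, no shift decreases $D$. For $i\in I'$ we have $H_i>1/\tau\ge\delta$, so the positive part changes by exactly $\delta$. Therefore
$$D(h)-D_0\ge\theta\delta|I'|/N\ge c_1\Gamma$$
for a constant $c_1>0$.

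For a standard normal $G$ and $z>0$, we have $\mathbb E(G-z)_+^j\le j!\,z^{-j-1}e^{-z^2/2}$. For $\beta\in\{0,\Delta\}$, we also have $(\tau-\beta)^2/(1+\tau^{-2})\ge(\tau-\beta)^2-1$. It follows that, in a class where $X$ has mean at most $\beta$,
$$\mathbb EH_+^j\le C\tau^{-j}\bar\Phi(\tau-\beta)\qquad(j=1,2). \tag{12}$$
Consequently,
$$\mathbb ED_0=-(1-\theta)\mathbb E_{\rm ac}H_+\ge-Ce^{-\tau^2/2},\qquad \operatorname{Var}D_0\le\frac{Cp}{\tau^2N}=\frac{C\Gamma^2}d .$$
By (11) and Chebyshev's inequality, $D_0\ge-c_1\Gamma/2$ with probability at least $1-C/d$. This proves the bound on $D(h)$.

**Cost.** On labeled points, $H_i\le h(x_i)\le H_i+\mathbf 1\{X_i>\tau\}$. Also, $1\notin S$ implies $y\ne1$. Hence
$$M(h)\le\widehat{\mathbb E}_L\big[\mathbf 1\{y\ne1\}(H_++\mathbf 1\{X>\tau\})+\mathbf 1\{S=\{1\}\}H_-\big].$$
By (12), the right side has mean at most $Ce^{-\tau^2/2}+Cs\tau\le C\tau e^{-\tau^2/2}$. Markov's inequality finishes the proof. ∎

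We next show that abandoning class 1 is cheap. Put $W_S=\sum_{y\in S}\pi_yr_y$, $W=W_{\mathcal Y}$ and $W_1=\pi_1r_1$. The labeled pair $(x,S)$ has density $\nu(S)W_S(x)$ with respect to $P_{\rm ac}$ and counting measure. By Gibbs' inequality, $L^*=\mathbb E_{\rm kc}\log(W/W_S)$.

Define $V=k^2(W-W_1)$. Set $V_S=k^2W_{S\setminus\{1\}}$ for $S\ne\{1\}$, and $V_{\{1\}}=1$. Let
$$\ell_0=\log\frac{2+V}{V_S}.$$

**Lemma 4.** $\mathbb E_{\rm kc}\ell_0\le L^*+C(\pi_1\omega+k^{-2})$.

*Proof.* The event $S=\{1\}$ contributes at most $Cs\log k\le Ck^{-2}$. On its complement,
$$\ell_0\le\log\frac W{W_S}+\mathbf 1\{1\in S\}\frac{W_1}{W_{S\setminus\{1\}}}-\frac{W_1}W+\frac2V .$$
We integrate the four terms over $\{S\ne\{1\}\}$, writing $\nu_1=\nu(\{1\})$. The first contributes at most $L^*$.

The second contributes
$$(1-\nu_1)\pi_1+\sum_{S\ni1,\,|S|\ge2}\nu(S)\,\mathbb E_{\rm ac}\frac{W_1^2}{W_{S\setminus\{1\}}}.$$
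Let $l=|S|-1$. Since $\pi_1$ is the smallest prior, the harmonic mean inequality gives
$$\frac{W_1^2}{W_{S\setminus\{1\}}}\le\frac{\pi_1}{l^2}\sum_{y\in S\setminus\{1\}}\frac{r_1^2}{r_y}.$$
Also $\mathbb E_{\rm ac}[r_1^2/r_y]=e^{\|\mu_1-\mu_y\|^2}\le e^{4B^2}$. So the second contribution is at most $(1-\nu_1)\pi_1+e^{4B^2}\pi_1\omega$.

The third contributes $-\mathbb E_{\rm ac}[(W-\nu_1W_1)W_1/W]\le-(1-\nu_1)\pi_1$. This cancels the leading part of the second.

The fourth contributes at most $2k^{-2}\mathbb E_{\rm ac}[1+r_1/r_2]\le Ck^{-2}$. ∎

**Lemma 5.** *With probability at least $1-C/k$, part (b) of Theorem 2 holds, and for an effective penalty,*
$$\inf_{\mathcal G_\Lambda}\widehat R_{\rm reg}\le\theta L^*+\min\psi+C(\pi_1\omega+k^{-2}).$$

*Proof.* The fixed functions $\ell_0$ and $\log(2+V)$ lie between 0 and $C\log k+2\max_y|\mu_y^\top x|$. Their means are thus at most $C\log k$, and their variances are at most $Ck$. Since $N\ge k^6$, their empirical means are within $k^{-2}$ of their expectations with probability at least $1-C/k$. We work on this event and that of Lemma 3.

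For $\sigma\ge0$, define the affine scores
$$g_1=\sigma h,\qquad g_y=\log(k^2\pi_yr_y)\quad(2\le y\le k).$$
Then $-\log f_{\rm ac}=\log(1+V+e^{\sigma h})$ lies between $\sigma h_+$ and $\sigma h_++\log(2+V)$. The PLL loss satisfies
$$-\log f_S\le\begin{cases}\ell_0+\sigma h_+,&1\notin S,\\ \ell_0+\sigma h_-,&S=\{1\},\\ \ell_0,&\text{otherwise.}\end{cases}$$
The last case uses $(1+V+e^{\sigma h})/(V_S+e^{\sigma h})\le(1+V)/V_S$. Therefore
$$\theta\widehat R_{\rm PLL}\le\theta\widehat{\mathbb E}_L\ell_0+\sigma M(h),\qquad \widehat R_{\rm PAC}\le C\log k-\sigma D(h). \tag{13}$$
By Lemma 3, $M(h)/D(h)\le Ck^{-3}$.

If the penalty is not effective, then $\psi$ is linear on $(-\infty,0)$ with slope $1-\lambda>0$. Letting $\sigma\to\infty$ in (13) proves part (b).

Otherwise $\psi$ attains its minimum at a constant $\rho_0\le0$. At $\sigma=0$,
$$\widehat R_{\rm PAC}\ge(1-\theta)\log2-2k^{-2}>0 .$$
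By continuity and (13), we have $\widehat R_{\rm PAC}=\rho_0$ for some $\sigma\le C\log k/D(h)$.

For this $\sigma$, Lemma 3 gives $\|\sigma h\|\le e^{\tau^2/2}\le\Lambda$. The other scores have norm at most $2\log k+C\le\Lambda$, so $g\in\mathcal G_\Lambda$. Finally, $\sigma M(h)\le Ck^{-3}\log k\le k^{-2}$. The claim follows from (13) and Lemma 4. ∎

For the opposite inequality, write $\bar\ell_g=-\log\bar f_S$. For any $Q\ge0$, the predictor $\tilde f=(\bar f+e^{-Q})/(1+ke^{-Q})$ satisfies $\tilde f_S\ge\max\{\bar f_S,e^{-Q}\}/(1+ke^{-Q})$. Hence
$$L^*\le L(\tilde f)\le\mathbb E_{\rm kc}[\bar\ell_g\wedge Q]+ke^{-Q}. \tag{14}$$

**Lemma 6.** *With probability at least $1-6e^{-d}$, every $g$ satisfies*
$$\widehat R_{\rm PLL}(g)\ge L^*+\mathbb E_{\rm kc}f_{\rm ac}-3k^{-2}.$$

*Proof.* Decompose $-\log f_S=\bar\ell_g-\log f_{\mathcal Y}$. Apply (6) to each of the two nonnegative terms, with $Q=3\log k$ and $\eta=\alpha=k^{-3}$. By (3) we have $\zeta\le k^{-6}$, so each error is at most $k^{-2}$.

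For the first term, use (14). For the second, use $(-\log(1-f_{\rm ac}))\wedge Q\ge f_{\rm ac}$. ∎

**Completion of the proof.** Since $\psi(\widehat R_{\rm PAC})\ge\min\psi$, Lemmas 5 and 6 show that the softmax $f$ of every $k^{-2}$-minimizer satisfies
$$\mathbb E_{\rm kc}f_{\rm ac}\le C(\pi_1\omega+k^{-2})\le C/k. \tag{15}$$

By convexity, $\mathbb E_{\rm ac}[1/W]\le\sum_y\pi_y\mathbb E_{\rm ac}[1/r_y]\le e^{B^2}$. For any function $0\le F\le1$, the Cauchy–Schwarz inequality then gives
$$\mathbb E_{\rm ac}F\le e^{B^2/2}\sqrt{\mathbb E_{\rm kc}F}. \tag{16}$$

Predicting $\mathrm{ac}$ requires $f_{\rm ac}\ge1/(k+1)$. By (15) and Markov's inequality, this event has $P_{\rm kc}$-probability at most $C(k\pi_1\omega+1/k)$. Applying (16) proves the recall bound.

Inequalities (15) and (16) also give $\mathbb E_{\rm ac}f_{\rm ac}\le C/\sqrt k$. By Jensen's inequality,
$$R(\widehat g)\ge\theta L^*-(1-\theta)\log\mathbb E_{\rm ac}f_{\rm ac}\ge\theta L^*+\frac{1-\theta}2\log k-C .$$
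On the other hand, $R(g^*)\le\theta L^*+\log2$, by comparison with the predictor $f_{\rm ac}=1/2$, $f_y=\pi_yr_y/(2W)$. This proves Theorem 2. ∎

## C PROOF FOR PROPOSITION 1

Apply Lemma 1 to $\bar\ell_g$ with $Q=\log(k/\varepsilon)$ and $\eta=\alpha=(\varepsilon/k)^2$. For a large enough exponent $C$, the error in (6) is at most $\varepsilon/2$ for every $g$. The error in (7) is at most $\varepsilon/2$ at $g^*$, since $\mathbb E_{\rm kc}\bar\ell_{g^*}=L^*\le\log k$ and $\|g^*\|\le k$.

By (14), every $\varepsilon$-minimizer therefore satisfies
$$L(\tilde f)\le\widehat{\mathbb E}_L\bar\ell_{\widehat g}+\tfrac32\varepsilon\le\widehat{\mathbb E}_L\bar\ell_{g^*}+\tfrac52\varepsilon\le L^*+3\varepsilon .\qquad ∎$$
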